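# The Value of Coding in Data Placement Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the data placement problem, unit-length objects are stored in capacitated caches in a metric space so that clients can reach them cheaply. The usual formulation lets a cache hold only copies of objects. We determine how much this restriction costs. Our benchmark lets each cache store an arbitrary function of all the objects, and charges a request for either its latency or its traffic. Objects are independent, requests are served separately and without error, and there are no storage costs.

We show that on $n$ sites, replication with the same capacities is within a factor $O(\log n)$ of every code. The factor is $O(1)$ for planar networks, $O(\log h)$ for networks with no $K_h$ minor, and $O(d)$ in doubling dimension $d$. With caches $\lambda$ times larger it is $O(1+\log n/\log 2\lambda)$. Such placements can be found in polynomial time.

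We also prove lower bounds. We convert linear multiple-unicast network codes into storage codes. Together with a recent theorem on multiple unicast, this shows that the bounds $O(\log n)$ and $O(\log h)$ are tight for both costs, and that the tradeoff with $\lambda$ is tight for latency, each for infinitely many $n$ or $h$.

Two further lower bounds are self-contained. The bound $O(d)$ is tight for latency. For traffic, coding can gain a factor $\log n/(\log\log n)^{1+o(1)}$, and replication may need caches $n^{\Omega(1/\log\log\log n)}$ times larger to come within a constant factor.

## 1 Introduction

Suppose that the nodes of a network pool their storage in order to serve one another's requests. Space is limited, so some requests must travel, and one wants to fill the caches so that they travel little. Work on approximation algorithms for this task assumes that a cache holds copies of objects. A cache could also hold the sum of two objects, which is useful to anyone who has one of them nearby and wants the other. Acharya, Kumar and Cadambe [1] give a four-node network in which such coding lowers the average latency by a factor of $10/9$. We ask how large the gain can be, and in which networks an algorithm that only replicates is close to the best possible use of the storage.

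We start from the *data placement problem* of Baev, Rajaraman and Swamy [3], without storage costs. There is a set $V$ of $n\ge 2$ sites with a metric $c$, a set $\mathcal O$ of unit-length objects, and a set $\mathcal D$ of clients. Site $i$ has a cache of integer capacity $u_i\ge0$. Client $j$ sits at a site and has demand $d_j>0$ for one object $o(j)$. A site may host many clients. A *placement* stores at most $u_i$ objects at each site $i$, and client $j$ pays $d_j$ times its distance to the nearest copy of $o(j)$. For an integer $\lambda\geq 1$, let $\mathit{OPT}_\lambda$ be the least total cost when all capacities are multiplied by $\lambda$.

In a *code*, the objects $W_o$ are independent uniform strings of a common length $\sigma$ over a finite alphabet. Cache $i$ holds a string $X_i$ of length $u_i\sigma$, which may be any function of all the objects. Each client must be able to recover its object exactly. There are two natural ways to charge it.

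* The *latency* of client $j$ is the least $r$ such that the caches within distance $r$ of $j$ determine $W_{o(j)}$. This is the measure used in [1].
* For *traffic*, the code specifies a retrieval protocol for each client. This is a fixed sequence of fixed-length messages between sites, each computed from the sender's cache and the messages it has received. At the end, the client's site knows $W_{o(j)}$. A message of $\alpha\sigma$ symbols from $i$ to $i'$ costs $\alpha c_{ii'}$, and the client's traffic is the total cost of its messages.

The latency cost and the traffic cost of a code are the demand-weighted sums of these quantities. A placement is a code for which both equal its usual cost. The *latency gap* of an instance *at blow-up* $\lambda$ is the ratio of $\mathit{OPT}_\lambda$ to the infimum latency cost of a code with the original capacities. The *traffic gap* is defined in the same way.

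**Our results and techniques.** The table lists our bounds on the worst-case gaps. Logarithms are binary, and we write $\ell_2=\log\log n$ and $\ell_3=\log\log\log n$.

| Networks | Blow-up | Upper bound (both gaps) | Lower bound |
|---|---|---|---|
| $n$ sites | $1$, or any constant | $O(\log n)$ | $\Omega(\log n)$, both gaps † |
| $n$ sites | $\lambda$ | $O\big(1+\frac{\log n}{\log 2\lambda}\big)$ | $\Omega\big(\frac{\log n}{\log 2\lambda}\big)$, latency † |
| $n$ sites | $\lambda$ | the same | $\Omega\big(\frac{\log n}{\ell_3(\log\lambda+\ell_2\ell_3)}\big)$, both gaps |
| no $K_h$ minor | $1$ | $O(\log h)$ | $\Omega(\log h)$, both gaps † |
| doubling dimension $d\ge1$ | $1$ | $O(d)$ | $\Omega(d)$, latency |

The entries marked † hold for infinitely many $n$ or $h$, and use the theorem of [23] discussed in Section 1.1.

The upper bounds (Sections 3 and 4) apply to all codes, linear or not. From the entropies of a code we build a solution to the linear program of [3] that respects the capacities exactly. The rounding algorithm of [3] is therefore, with no change, an approximation algorithm for choosing the best code. Its ratio is constant on planar networks and in bounded dimension. The main ingredient is an entropy inequality for laminar families of caches, which we average over random partitions of the metric to obtain a Hall-type condition.

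The lower bounds use instances in which clients outnumber storage slots, and clients that want the same object are far apart. A copy can then be close to only one of its clients, whereas a code can be close to all of them. In Section 5 we obtain such instances by arranging runs of a network code along the sides of a square, and then taking products. In Section 6 we construct a locally decodable code of nearly polynomial length whose decoder downloads at most twice the length of the object. A random sample of its decoding sets defines the network.

Two cases are not settled exactly. For unbounded $\lambda$ we determine the traffic gap only to within a factor $O(\ell_2\ell_3^2)$, and we prove tightness in the doubling dimension only for latency.

**Related work.** Baev et al. [3] gave a 10-approximation for data placement. The factor was lowered to 8 by Swamy [21], to about 7.081 by Krishnaswamy, Li and Sandeep [16], and to $1+2e$ by Etesami [11]. These guarantees compare one placement with another.

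Coding within a single object has been studied for caches in the plane [2]. Coding across objects to reduce latency was considered by Cadambe and Lyu [6] and by Acharya et al. [1]. The latter treat sites that want all objects equally. They characterize when an uncoded scheme meets a natural lower bound, and leave the design of optimal codes open. Section 4 shows that the gap is bounded under such demands. We know of no earlier unbounded gap for data placement.

In the storage codes of Mazumdar [19], a node recovers its own coded content from its neighbors, whereas our clients recover prescribed objects. The gain in coded caching [18] comes from serving many requests with one broadcast, which our model does not allow.

Several of our tools are borrowed. The demand consolidation in Section 3 is that of Charikar, Guha, Tardos and Shmoys [7], also used in [3]. Decoding by a Fourier transform along a line comes from matching vector codes [10, 9]. The use of quadratic residues modulo many primes follows the arithmetic Kakeya sets of Green and Ruzsa [14]. High download rate has been studied for private information retrieval; see [13].

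### 1.1 Relationship with the work on multiple unicast

Li and Li [17] conjectured that coding does not help to send independent messages between pairs of nodes of an undirected network. Braverman, Garg and Schvartzman [5] showed, using a graph product, that any counterexample can be amplified. The conjecture has now been refuted (see Zhang, Li and Li [22]), and a recent preprint [23] obtains the optimal advantage $\Theta(\log k)$ for $k$ pairs.

A saving in transmissions is not yet a saving in storage. Recording the transmissions of a network code can take more space than keeping a copy of each message at both of its endpoints. Lemma 5.2 overcomes this by making every recorded transmission carry an object of its own. We use [23] only in Theorem 5.6, and state there what we need from it.

## 2 An LP relaxation and an entropy bound

We identify a client with its site when measuring distances. Let $B(j,r)$ be the closed ball of radius $r$ around $j$. For $S\subseteq V$ write $u(S)=\sum_{i\in S}u_i$ and $X_S=(X_i)_{i\in S}$. Let $\mathit{LP}_\lambda\le \mathit{OPT}_\lambda$ be the value of the following relaxation.

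$$
\begin{aligned}
\min\ \sum_{j}\sum_i d_jc_{ij}x_{ij}\quad\text{s.t.}\quad
&\textstyle\sum_i x_{ij}\ge1 &&\forall j\\
&0\le x_{ij}\le y_i^{o(j)} &&\forall i,j\\
&\textstyle\sum_o y_i^o\le\lambda u_i,\quad y\ge 0 &&\forall i.
\end{aligned}\tag{P}
$$

Baev et al. [3, Section 3] compute in polynomial time a placement with capacities $\lambda u_i$ and cost at most $10\cdot\mathit{LP}_\lambda$.

Write $y^o(S)=\sum_{i\in S}y_i^o$. If $y^{o(j)}(V)\ge1$, then assigning $j$ to the nearest available mass costs, per unit of demand,

$$
\int_0^\infty\max\{0,\,1-y^{o(j)}(B(j,r))\}\,dr. \tag{1}
$$

Now fix a code. Normalize entropy so that $H(W_o)=1$, which gives $H(X_S)\le u(S)$. Define

$$
z_j(r)=H\big(W_{o(j)}\mid X_{B(j,r)}\big),\qquad \rho_j=\int_0^\infty z_j(r)\,dr .
$$

The function $z_j$ is a nonincreasing, right-continuous step function that is eventually zero. In particular, $z_j(r)\le\rho_j/r$ for $r>0$.

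**Lemma 2.1** *Both the latency and the traffic of client $j$ are at least $\rho_j$.*

**Proof.** We have $z_j\le1$, and $z_j(r)=0$ once $r$ reaches the latency. This gives the first claim.

During a protocol, everything known inside $B(j,r)$ is a function of $X_{B(j,r)}$ and the messages that enter the ball. So $z_j(r)$ is at most the total length of these messages, measured in objects. A message from $i$ to $i'$ enters the ball only if $c_{ji'}\le r<c_{ji}$, and this interval has length at most $c_{ii'}$. Integrating over $r$ gives the second claim. ∎

## 3 Replacing a code by a placement

Call the metric *$\beta$-padded*, where $\beta\ge1$, if for every $\Delta>0$ there is a random partition of $V$ into clusters of diameter at most $\Delta$ such that

$$
\Pr[B(v,t)\text{ meets more than one cluster}]\le\beta t/\Delta\qquad\text{for all }v\in V,\ t\ge0 .
$$

One can take $\beta=O(\log n)$ in every metric [4], and $\beta=O(d)$ in doubling dimension $d\geq1$ [15, 12]. One can take $\beta=O(\log h)$ when the sites are nodes of an edge-weighted graph with no $K_h$ minor [8]. We assume that the metric is $\beta$-padded, and construct a solution to (P) with $\lambda=1$ in which client $j$ pays at most $25\beta\rho_j$ per unit of demand.

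### 3.1 Overview of the argument

In view of (1), we would like to put mass $1-z_j(r)$ of object $o(j)$ in each ball $B(j,r)$. This may be impossible, because a code can use the same space on behalf of many overlapping balls. We show that it cannot do so on a laminar family, in which any two sets are nested or disjoint.

We first keep only a well-separated set of clients for each object (Step I). We then cut their balls down to a laminar family by random partitions (Step II). A client whose nearest retained neighbor is at distance $R$ is cut only at scales of order $R$ and above, so it loses $O(\beta\rho_j/R)$ of its information. It can make up this loss near that neighbor, at distance $O(R)$ (Step III). The factor $R$ cancels, so the bound does not depend on the number of scales.

### 3.2 Obtaining a Hall-type condition

**Lemma 3.1** *Let $J$ be a set of clients, and let $(S_j)_{j\in J}$ be a laminar family of subsets of $U\subseteq V$. Suppose that distinct clients with the same object have disjoint sets. Then*

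$$
\sum_{j\in J}\big(1-H(W_{o(j)}\mid X_{S_j})\big)\le u(U).
$$

**Proof.** Denote the $j$th term by $I_j$. Empty sets contribute zero, so we discard them. Let $W_J$ be the tuple of objects wanted by clients in $J$. We prove by induction on $|J|$ that

$$
H(X_U\mid W_J)\le u(U)-\sum_{j\in J}I_j .
$$

This suffices, since the left side is nonnegative. The case $J=\emptyset$ is the capacity bound.

Otherwise, choose $j$ with $S_j$ maximal. The other clients split into a set $J_1$, whose sets lie in $S_j$, and a set $J_2$, whose sets lie in $U\setminus S_j$. No client in $J_1$ wants $o(j)$, so $W_{o(j)}$ is independent of $W_{J_1}$. Hence

$$
I(X_{S_j};W_{o(j)}\mid W_{J_1})=1-H(W_{o(j)}\mid X_{S_j},W_{J_1})\ge I_j .
$$

It follows that

$$
\begin{aligned}
H(X_U\mid W_J)&\le H(X_{S_j}\mid W_{J_1},W_{o(j)})+H(X_{U\setminus S_j}\mid W_{J_2})\\
&\le H(X_{S_j}\mid W_{J_1})-I_j+H(X_{U\setminus S_j}\mid W_{J_2}).
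\end{aligned}
$$

Apply the induction hypothesis to $(J_1,S_j)$ and to $(J_2,U\setminus S_j)$. ∎

**Step I: Choosing centers.** Let $\kappa=16\beta$. For each object, scan its clients in nondecreasing order of $\rho_j$. If some center $k$ already chosen for that object has $c_{jk}\le\kappa\rho_j$, attach $j$ to $k$. Otherwise, make $j$ a center.

For a center $j$, let $R_j$ be its distance to the nearest other center for the same object, or $\infty$ if there is none. By construction $R_j>\kappa\rho_j$. Put $\varepsilon_j=4\beta\rho_j/R_j$. Then $\varepsilon_j\le\frac14$, and $\varepsilon_j=0$ if $R_j=\infty$.

**Step II: Making the balls laminar.** For each integer $l$, independently draw a padded partition with $\Delta=2^l$. Use the one-cluster partition when $2^l$ is at least the diameter of $V$. Let $\mathcal Q_l$ be the common refinement of the partitions with index at least $l$.

For a center $j$ with $R_j<\infty$, define $l(j)$ by $2^{l(j)}<R_j\le2^{l(j)+1}$, and let $S_j$ be the cluster of $\mathcal Q_{l(j)}$ containing $j$. If $R_j=\infty$, let $S_j=V$.

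These sets form a laminar family. If two centers for the same object had intersecting sets, one of the sets, say $S_j$, would contain both centers. This is impossible, because $S_j$ has diameter less than $R_j$. Finally, a union bound over $l\ge l(j)$ gives

$$
\Pr[B(j,t)\not\subseteq S_j]\le4\beta t/R_j. \tag{2}
$$

**Lemma 3.2** *For every set $J$ of centers and all radii $r_j\ge0$,*

$$
\sum_{j\in J}\big(1-z_j(r_j)-\varepsilon_j\big)\le u\Big(\bigcup_{j\in J}B(j,r_j)\Big).
$$

**Proof.** Let $U$ be the union on the right. Lemma 3.1 applies to the sets $S_j\cap U$ for every outcome of the partitions. So it is enough to show that

$$
\mathbb E\,H(W_{o(j)}\mid X_{S_j\cap U})\le z_j(r_j)+\varepsilon_j ,
$$

where the expectation is over the partitions.

Let $0=t_0<t_1<\dots<t_p$ be the distinct distances from $j$, and let $\delta_a=z_j(t_{a-1})-z_j(t_a)\ge0$ for $1\le a\le p$. Then $z_j(r)=\sum_{a:t_a>r}\delta_a$ and $\rho_j=\sum_a\delta_at_a$.

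Let $b$ be the largest index with $t_b\le r_j$ and $B(j,t_b)\subseteq S_j$. The index $0$ always qualifies. Since $B(j,t_b)\subseteq S_j\cap U$,

$$
H(W_{o(j)}\mid X_{S_j\cap U})\le\sum_{a>b}\delta_a\le z_j(r_j)+\sum_a\delta_a\,\mathbf 1[B(j,t_a)\not\subseteq S_j].
$$

By (2), the last sum has expectation at most $4\beta\rho_j/R_j=\varepsilon_j$. ∎

### 3.3 Converting the condition to a fractional placement

**Step III: The transportation problem.** For each center $j$, let $\phi_j(r)=\max\{0,1-z_j(r)-\varepsilon_j\}$. This function is nondecreasing. For each distance $t_a$ from $j$, create a source that may ship to the sites in $B(j,t_a)$. Its supply is $\phi_j(t_a)-\phi_j(t_{a-1})$, or $\phi_j(0)$ if $a=0$. Site $i$ can accept $u_i$ units.

Consider any set of sources with positive supplies. Let $J$ be the set of their centers, and let $r_j$ be the largest radius that occurs for $j\in J$. The total supply is at most $\sum_{j\in J}\phi_j(r_j)$, and every term of this sum is positive. By Lemma 3.2, the sum is at most the capacity that these sources can reach. The max-flow min-cut theorem therefore lets us ship all the supply.

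Let $y_i^o$ be the amount shipped to $i$ by centers for object $o$. Then $\sum_oy_i^o\le u_i$. Moreover, for every $r$, center $j$ by itself contributes at least $\phi_j(r)$ to $y^{o(j)}(B(j,r))$.

**Lemma 3.3** *The vector $y$ extends to a feasible solution of* (P) *with $\lambda=1$ in which every client $j$ has $\sum_ic_{ij}x_{ij}\le25\beta\rho_j$.*

**Proof.** First let $j$ be a center. The integrand in (1) is at most $z_j(r)+\varepsilon_j$. If $R_j=\infty$, then $\varepsilon_j=0$, so $y^{o(j)}(V)\ge1$ and the integral is at most $\rho_j$.

Otherwise, let $k$ be the nearest other center for $o(j)$, so that $R_k\le R_j=c_{jk}$. We have $z_j(R_j)\le\rho_j/R_j\le\frac1{16}$, and hence $\phi_j(R_j)\ge\frac12$. Likewise $\phi_k(R_k)\ge\frac12$. Both $B(j,R_j)$ and $B(k,R_k)$ lie in $B(j,2R_j)$, and the contributions of different centers add. Thus $y^{o(j)}(B(j,2R_j))\ge1$, and the integral is at most

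$$
\rho_j+2R_j\varepsilon_j=(1+8\beta)\rho_j .
$$

A client $j$ attached to a center $k$ uses the same assignment as $k$. Since $\rho_k\le\rho_j$, it pays at most $c_{jk}+(1+8\beta)\rho_k\le(1+24\beta)\rho_j$. ∎

Lemmas 2.1 and 3.3, followed by the rounding of [3], give our first theorem. The algorithm does not need to know the code or the partitions.

**Theorem 3.4** *In a $\beta$-padded metric, one can compute in polynomial time a placement that respects the capacities and costs at most $250\beta$ times the latency cost, and at most $250\beta$ times the traffic cost, of every code. Both gaps are therefore $O(\log n)$ in general, $O(d)$ in doubling dimension $d\geq1$, and $O(\log h)$ in networks with no $K_h$ minor.*

## 4 Extensions

**Larger caches.** With extra space, it is enough that a ball survive Step II with small probability. We use the partitions of Mendel and Naor [20, Lemma 3.1]. For every $\Delta>0$, they give a random partition into clusters of diameter at most $\Delta$ in which each ball of radius $t\le\Delta/8$ lies in one cluster with probability at least $n^{-16t/\Delta}$.

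**Theorem 4.1** *For every integer $\lambda\ge1$, both gaps at blow-up $\lambda$ are $O(1+\log n/\log2\lambda)$. A placement with this guarantee can be computed in polynomial time.*

**Proof.** Theorem 3.4 covers $\lambda<4$. For $\lambda\ge4$, run Steps I and II with the partitions above and with

$$
\kappa=\max\{32,\ 128\log n/\log(\lambda/2)\}.
$$

For a center $j$ with $R_j<\infty$, we have $2^{l(j)}>\kappa\rho_j/2\ge16\rho_j$. The partitions are independent, so

$$
\Pr[B(j,2\rho_j)\subseteq S_j]\ge\prod_{l\ge l(j)}n^{-32\rho_j/2^l}\ge n^{-128/\kappa}\ge2/\lambda .
$$

If $R_j=\infty$, the probability is 1. Also $z_j(2\rho_j)\le\frac12$. This includes the case $\rho_j=0$, in which $z_j$ vanishes identically.

Let $J$ be any set of centers, and let $U=\bigcup_{j\in J}B(j,2\rho_j)$. Apply Lemma 3.1 to the sets $S_j\cap U$. Each term is nonnegative, and is at least $\frac12$ with probability at least $2/\lambda$. Taking expectations gives $|J|\le\lambda u(U)$.

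By Hall's theorem, every center $j$ can be given its own slot of the enlarged caches within distance $2\rho_j$. Store $o(j)$ there. Every client $j$ is then within $(\kappa+2)\rho_j$ of a copy of its object, and Lemma 2.1 bounds the gaps. The algorithm of [3] loses a further factor of at most 10. ∎

**Uniform demands.** Large gaps require different sites to want different objects. The following observation covers the model of [1], and uses the same counting as Proposition 1 there.

**Proposition 4.2** *If at each site the demand is the same for all objects, then both gaps are at most 10 in every metric.*

**Proof.** Set $y_i^o=u_i/|\mathcal O|$. For every code and every ball $B$,

$$
\sum_oH(W_o\mid X_B)\ge H\big((W_o)_{o\in\mathcal O}\mid X_B\big)\ge|\mathcal O|-u(B).
$$

Taking $B=V$ shows that $y^o(V)\ge1$. Integrating over the radius shows that, at each site with positive demand, (1) is at most the average of $\rho_j$ over the objects. Hence $\mathit{LP}_1\le\sum_jd_j\rho_j$. ∎

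## 5 Lower bounds from network codes

Call an instance *$L$-scattered* if all demands are 1 and any two clients that want the same object are at distance at least $L$.

**Lemma 5.1** *An $L$-scattered instance with $M$ clients and total capacity $N$ has $\mathit{OPT}_\lambda\ge \mathit{LP}_\lambda\ge(M-\lambda N)L/2$.*

**Proof.** For each object, the open balls of radius $L/2$ around its clients are disjoint. In any solution of (P), the total amount assigned over distances less than $L/2$ is therefore at most $\sum_{i,o}y_i^o\le\lambda N$. The rest of the assignment travels at least $L/2$. ∎

### 5.1 The square construction

A *$(k,T,L)$-unicast scheme* over a finite field $\mathbb F$ consists of a connected unweighted graph $G$, pairs of nodes $(s_a,t_a)$ at distance at least $L\ge1$ for $a=1,\dots,k$, and a sequence of $T$ transmissions. Node $s_a$ is given an input $\xi_a\in\mathbb F$. In a transmission, a node sends a neighbor one fixed linear combination of its inputs and the symbols it has received. At the end, each $t_a$ outputs such a linear combination, which must equal $\xi_a$ for all inputs. Routing would need at least $kL$ transmissions.

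Regard the transmissions and the outputs as $E=T+k$ *steps*. A transmission is executed by its sender, and its value is kept by its receiver. Output $a$ is both executed and kept at $t_a$.

In a *run with noise* $w\in\mathbb F^E$, the value of step $e$ is the prescribed linear combination plus $w_e$. Later steps use these perturbed values. By linearity, output $a$ becomes

$$
\xi_a+\Lambda_a(w), \tag{3}
$$

where $\Lambda_a$ is a fixed linear function. The node that executes step $e$ can recover $w_e$ afterwards: it fetches the value of that step and subtracts the prescribed combination. We use the noise symbols as data objects.

Call a code *simple* if each object is one element of $\mathbb F$, the caches store linear functions of the objects, and each client's object is the sum of a linear function of its own site's cache and a linear function of one cache within distance 1. Under a simple code, every client has latency and traffic at most 1.

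**Lemma 5.2** *A $(k,T,L)$-unicast scheme yields an $L$-scattered instance with a simple code, at most $4T^2$ sites, $M=4kE$ clients, and total capacity $N=4kE-k^2$.*

**Proof.** Let $V_0$ be the set of nodes that send or receive, with the distances of $G$. It has at most $2T$ nodes and contains every $s_a$ and $t_a$. The sites are $V_0\times V_0$, and the distance between two sites is the larger of their coordinate distances.

The objects are the coordinates of $2k$ vectors $w_1,\dots,w_k,w'_1,\dots,w'_k\in\mathbb F^E$. We perform four families of runs, one for each side of a square.

1. For each $b$, run the scheme in the row $V_0\times\{s_b\}$ with zero inputs and noise $w_b$. Output $a$ is $\Lambda_a(w_b)$, kept at $(t_a,s_b)$.
2. For each $a$, run it in the column $\{s_a\}\times V_0$ with zero inputs and noise $w'_a$. Output $b$ is $\Lambda_b(w'_a)$, kept at $(s_a,t_b)$.
3. For each $b$, run it in the row $V_0\times\{t_b\}$ with noise $w_b$. Input $a$ is the value $\Lambda_b(w'_a)$ already kept at $(s_a,t_b)$.
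4. For each $a$, run it in the column $\{t_a\}\times V_0$ with noise $w'_a$. Input $b$ is the value $\Lambda_a(w_b)$ already kept at $(t_a,s_b)$.

By (3), output $a$ of run $b$ in the third family and output $b$ of run $a$ in the fourth family both equal

$$
\Lambda_a(w_b)+\Lambda_b(w'_a).
$$

Both are kept at $(t_a,t_b)$, so we store this value once. We store every other step value at the site that keeps it, and give each site exactly the capacity that it uses. There are $4kE$ steps and $k^2$ shared values, so $N=4kE-k^2$.

For each step of each run, put a client at the executing site and let it want the noise symbol of that step. This site stores the symbols it received in the run, and its inputs are either zero or stored there as well. The value of the step is stored within distance 1. Hence the code is simple.

Each coordinate of $w_b$ has exactly two clients, at $(v,s_b)$ and $(v,t_b)$ for some $v$. They are at distance at least $L$. The same holds for $w'_a$, with the coordinates exchanged. ∎

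By Lemma 5.1, this instance has $\mathit{OPT}_1\ge k^2L/2$. Clients of output steps pay nothing under the code, so the code costs at most $4kT$. Both gaps are thus at least $kL/(8T)$.

### 5.2 Products

A product makes the number of clients much larger than the capacity, without increasing the latency.

**Lemma 5.3** *Given a $(k,T,L)$-unicast scheme and an integer $\lambda\ge1$, let $t=\lceil4E/k\rceil\cdot\lceil\log2\lambda\rceil$. There is an instance on $V_0^{2t}$, with the maximum metric, whose latency gap at blow-up $\lambda$ is at least $L/4$ and whose traffic gap at blow-up $\lambda$ is at least $L/2^{t+2}$.*

**Proof.** Start from the instance of Lemma 5.2. Identify a linear function of its objects with a vector in $\mathbb F^{\mathcal O}$, so that object $o$ is the unit vector $e_o$. Let $\mathcal U_i$ be the span of the functions stored at $i$. It has dimension at most $u_i$.

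The sites, objects and clients of the new instance are $t$-tuples of old ones. Client $(j_1,\dots,j_t)$ sits at the tuple of the old sites and has unit demand for $(o(j_1),\dots,o(j_t))$. Linear functions of the new objects form the space $(\mathbb F^{\mathcal O})^{\otimes t}$. Site $(i_1,\dots,i_t)$ has capacity $u_{i_1}\cdots u_{i_t}$ and stores a basis of $\mathcal U_{i_1}\otimes\dots\otimes \mathcal U_{i_t}$.

The old code is simple, so each $e_{o(j)}$ is a sum of two vectors, each available at a cache within distance 1 of $j$. Expanding $e_{o(j_1)}\otimes\dots\otimes e_{o(j_t)}$ gives $2^t$ terms. Each is available at one new cache within distance 1 of the new client. So every client has latency at most 1 and traffic at most $2^t$.

Two distinct new clients with the same object differ in some coordinate, where they are distinct old clients with the same object. The new instance is therefore $L$-scattered. It has $M^t$ clients and capacity $N^t$, and

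$$
(M/N)^t\ge\big(1+k/(4E)\big)^t\ge2\lambda .
$$

Lemma 5.1 now gives $\mathit{OPT}_\lambda\ge M^tL/4$. ∎

Even forwarding one symbol along a path is a useful starting point. This is a $(1,L,L)$-unicast scheme with $V_0=\{0,\dots,L\}$. For $\lambda=1$ we have $t=4(L+1)$, so the sites lie in $\ell_\infty^{8(L+1)}$. Subsets of $\ell_\infty^d$ have doubling dimension $O(d)$, and we obtain the following.

**Theorem 5.4** *For every $d\ge16$, some instance with sites in $\ell_\infty^d$ has latency gap at least $(\lfloor d/8\rfloor-1)/4$ at blow-up 1. The worst-case latency gap in doubling dimension $d$ is therefore $\Theta(d)$.*

For tight bounds in terms of $n$, we use the networks of [23] in the following form; see Theorem 2.1, Lemma 3.1 and Proposition 7.1 there.

**Fact 5.5 ([23])** *There are constants $C,\gamma>0$ such that, for infinitely many $k$, there is a $(k,T,L)$-unicast scheme over $\mathbb F_{4096}$ with $T\le Ck$ and $L\ge\gamma\log k$.*

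For these schemes, Lemma 5.3 has $t=O(\log2\lambda)$ and $n\le(2Ck)^{2t}$. Hence $L=\Omega(\log n/\log2\lambda)$, with an absolute constant. For fixed $\lambda$, the factor $2^t$ is also constant. Finally, every metric on $n$ points is the shortest-path metric of a weighted graph with no $K_{n+1}$ minor. Together with Theorems 3.4 and 4.1, this proves the next theorem.

**Theorem 5.6** *For every integer $\lambda\ge1$ and infinitely many $n$, the worst-case latency gap on $n$ sites at blow-up $\lambda$ is $\Theta(\log n/\log2\lambda)$, with absolute constants. For every fixed $\lambda$ and infinitely many $n$, the worst-case traffic gap is $\Theta(\log n)$. For infinitely many $h$, both worst-case gaps at blow-up 1 in networks with no $K_h$ minor are $\Theta(\log h)$.*

## 6 A direct lower bound for traffic

The product construction loses a factor polynomial in $\lambda$ in the traffic. We now give a construction that avoids this loss and does not use Fact 5.5.

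Fix a large integer $m$, and let $b=\lceil\log m^3\rceil$. Let $Q$ be the product of the first $3b+2$ odd primes. Then $\log Q=O(\log m\log\log m)$.

**Lemma 6.1** *There is a set $Z\subseteq\mathbb Z_Q$ with $|Z|\ge Q/2$ such that $x+hx^2\notin Z$ for all $x\in\mathbb Z_Q$ and all integers $1\le h\le m^3$.*

**Proof.** Fix $h$. At most $b$ of the primes divide it. Modulo any other of our primes $p$, completing the square shows that $x+hx^2$ takes $(p+1)/2\le2p/3$ values. By the Chinese remainder theorem, its image in $\mathbb Z_Q$ has density at most $(2/3)^{2b+2}\le2^{-b-1}$.

There are at most $2^b$ values of $h$. Let $Z$ be the complement of the union of their images. ∎

**Lemma 6.2** *There is a linear code that stores $F\ge m^m$ objects in $N=Q^{m+3}$ caches of capacity 1 and has the following property. For each object, the caches can be partitioned into sets of size $Q$, called its lines, such that the object can be recovered from any one line by downloading at most two object lengths in total.*

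**Proof.** Let $\mathbb F$ be a finite field of characteristic 2 that contains a primitive $Q$th root of unity $\omega$. For $a\in\{1,\dots,m\}^m$, define the integer vectors

$$
\varphi(a)=(\|a\|^2,\,1,\,a),\qquad\psi(a)=(1,\,\|a\|^2,\,-2a).
$$

Then $\langle\varphi(a),\psi(a')\rangle=\|a-a'\|^2$. This is zero if $a=a'$, and lies between 1 and $m^3$ otherwise.

We first encode $m^m$ objects indexed by the vectors $a$. Object $a$ consists of $\sigma=|Z|$ symbols $W_{a,x}\in\mathbb F$, one for each $x\in Z$. In the group $\Gamma=\mathbb Z_Q^{m+3}$, put

$$
e(a,x)=(x,\ x^2\psi(a)),\qquad v_a=(1,\ \varphi(a)).
$$

The caches are the elements of $\Gamma$, and cache $g$ stores the symbol

$$
Y(g)=\sum_{a'}\sum_{x\in Z}W_{a',x}\,\omega^{\langle g,e(a',x)\rangle}.
$$

The lines of object $a$ are the cosets $\{g+\tau v_a:\tau\in\mathbb Z_Q\}$. Each has $Q$ points, because the first coordinate of $v_a$ is 1. We have

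$$
\langle v_a,e(a',x)\rangle=x+\|a-a'\|^2x^2 .
$$

This equals $x$ when $a'=a$, and lies outside $Z$ otherwise by Lemma 6.1. Orthogonality of characters gives, for every $x\in Z$,

$$
\sum_{\tau\in\mathbb Z_Q}Y(g+\tau v_a)\,\omega^{-\tau x}=Q\,\omega^{\langle g,e(a,x)\rangle}\,W_{a,x}.
$$

Since $Q$ is odd, it is nonzero in $\mathbb F$. The $Q\le2\sigma$ symbols on a line therefore determine all of object $a$.

Each cache so far holds one symbol, and has room for $\sigma$. We fill the caches by repeating the construction for $\sigma$ disjoint sets of objects. This gives $F=\sigma m^m$. ∎

It remains to choose clients and a metric that make the instance scattered. We use random sampling followed by deletion.

**Lemma 6.3** *Let $\lambda,K\ge1$ be integers with $(4\lambda Q^2)^K\le m^m/4$. There is an instance with at most $m^mQ^{m+3}$ sites for which both gaps at blow-up $\lambda$ are at least $K/4$.*

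**Proof.** A *candidate* is an object of Lemma 6.2 together with one of its lines. Sample each of the $FN/Q$ candidates independently with probability $p=4\lambda Q/F\le1$. The expected number sampled is $4\lambda N$. Form a bipartite graph by joining each sampled candidate to the caches on its line. Call a sampled candidate *bad* if another sampled candidate for the same object is within distance $2K$.

Condition on a candidate $j_0$ being sampled. If it is bad, then for some $1\le r\le K$ there is a path $j_0,g_1,j_1,\dots,g_r,j_r$ whose candidates are distinct and sampled, with $j_r$ and $j_0$ having the same object.

There are $Q$ choices for each cache on this path. A cache lies on exactly one line of each object, so there are at most $F$ choices for each intermediate candidate, and at most one for $j_r$. Thus

$$
\Pr[j_0\text{ is bad}\mid j_0\text{ is sampled}]\le\sum_{r=1}^KQ^rF^{r-1}p^r=\frac1F\sum_{r=1}^K(4\lambda Q^2)^r\le\frac12 .
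$$

Some outcome therefore has at least $2\lambda N$ sampled candidates that are not bad. Keep exactly $2\lambda N$ of them. Each becomes a site of capacity zero, hosting one client with unit demand for its object. The metric is the distance in the remaining bipartite graph, truncated at $2K$. There are $(1+2\lambda)N\le m^mN$ sites.

The instance is $2K$-scattered, so Lemma 5.1 gives $\mathit{OPT}_\lambda\ge\lambda NK$. Under the code of Lemma 6.2, every client has latency 1 and traffic at most 2. Both costs of the code are at most $4\lambda N$. ∎

**Theorem 6.4** *For all sufficiently large $n$ and every integer $\lambda\ge1$, there is an instance with at most $n$ sites for which both gaps at blow-up $\lambda$ are*

$$
\Omega\left(\frac{\log n}{\ell_3\,(\log\lambda+\ell_2\ell_3)}\right).
$$

*In particular, the traffic gap at blow-up 1 can be $\log n/(\log\log n)^{1+o(1)}$, and keeping it bounded by a constant on all instances requires $\lambda\ge n^{\Omega(1/\log\log\log n)}$.*

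**Proof.** Take the largest $m$ for which $m^mQ^{m+3}\le n$. Then $m\le\log n$, and maximality gives $\log n=O(m\log m\log\log m)$. Hence $m\log m=\Omega(\log n/\ell_3)$ and $\log Q=O(\ell_2\ell_3)$. Let

$$
K=\left\lfloor\frac{\log(m^m/4)}{\log(4\lambda Q^2)}\right\rfloor .
$$

If $K\ge1$, Lemma 6.3 gives the bound. If $K=0$, the claimed expression is $O(1)$, and a single client at distance 1 from a single cache has gap 1. ∎
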